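# ITERATED HARD SHRINKAGE WITH RITZ STEP SIZES: FACTORIAL CONVERGENCE FOR $\ell^p$-PENALTIES WITH $1<p<2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least-squares problems in Hilbert space are considered, with a bounded operator and an $\ell^p$-penalty whose weights are bounded away from zero. For $1<p<2$, the iterated hard shrinkage algorithm of Bredies and Lorenz converges linearly. It is shown that changing only its step sizes gives the rate $\mathcal O((n!)^{-\beta})$ for every $\beta<\gamma=\frac{2-p}{2(p-1)}$. A projected variant, which solves an auxiliary problem exactly in each step, converges like $\mathcal O(\lambda^n(n!)^{-\gamma})$ for every $\lambda>0$. For $p=1$ it terminates finitely, without any injectivity assumption. Both algorithms apply the operator and its adjoint once per step. In infinite dimensions the rate for $1<p<2$ is worst-case optimal among all deterministic methods of this kind: $\lambda$ cannot be replaced by any null sequence.

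**Key words.** sparsity constraints, iterated hard shrinkage, generalized conditional gradient method, superlinear convergence, lower complexity bounds

**AMS subject classifications.** 46N10, 49M05, 65K10

## 1. Introduction.

Our subject is the speed with which one can minimize

$$\Psi(u)=\frac{\|Ku-f\|^2}{2}+\sum_k w_k|u_k|^p,\qquad u\in\ell^2, \tag{1.1}$$

if the operator can only be applied to vectors. Here $K:\ell^2\to\mathcal H$ is a bounded linear operator into a real Hilbert space, $w_k\ge w_0>0$, and $1\le p\le2$. The $u_k$ are typically the coefficients of an unknown function in a basis or frame. Functionals of this form are used to regularize inverse problems and to restore images with wavelet penalties [7].

Daubechies, Defrise and De Mol [7] proved that iterated soft shrinkage converges strongly. Bredies and Lorenz [4] introduced iterated hard shrinkage, a generalized conditional gradient method. Their main result [4, Theorem 2.3] bounds its error by $C\lambda^n$ with some $\lambda<1$ if $1<p\le2$, and by $Cn^{-1/2}$ if $p=1$ and $K$ is injective.

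Later work established linear convergence in more situations. For soft shrinkage with $p=1$ it was proved in [5] under finite basis injectivity or a strict sparsity pattern, and in [12] for arbitrary $K$. Linear rates for generalized conditional gradient methods with backtracking or full correction were obtained under growth or structural conditions in [3, 16]. The semismooth Newton method [13] converges locally superlinearly, but it solves a linear system involving $K$ in every step.

In this article we determine the optimal rate for $1<p<2$ with one application of $K$ and $K^*$ per step. It is factorial, with exponent

$$\gamma=\frac{2-p}{2(p-1)} . \tag{1.2}$$

Every smaller exponent is reached by the iteration of [4] itself, once its step sizes are chosen differently. The reason is that the derivative of the hard shrinkage is a compact operator whose $j$th eigenvalue is $\mathcal O(j^{-\gamma})$. Thus the penalty provides compactness, whether or not $K$ is compact.

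Several of the underlying ideas are known.

*Compact perturbations of the identity.* Conjugate gradient and quasi-Newton methods converge superlinearly for such operators [11, 14, 22]. For linear equations, rates in terms of eigenvalues are classical [19].

*Duality and step sizes.* The conditional gradient method can be read as a descent method for the dual problem [2]. Reciprocal Ritz values as step sizes are due to Fletcher [10]; see [15] for recent superlinear results, and [1] for the related Barzilai–Borwein rule in Hilbert space.

*Growing subspaces.* These are used for problems like (1.1) in [6, 9, 17]. The bound-constrained method [20] generates orthogonal residuals, and a dual version is suggested there. Our determinant estimate resembles the analysis of greedy reduced bases in [8]. The finite termination for $p=1$ follows the classical pattern of simplicial decomposition [21].

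*Lower bounds.* The technique of an adaptively constructed operator goes back to Nemirovsky [18].

To our knowledge, neither the factorial rates for (1.1) nor the matching lower bound have appeared before.

The algorithms and main results are stated in §2. Section 3 analyzes two iterations for a general class of monotone equations, and §4 applies this analysis to (1.1). The lower bound is proved in §5.

## 2. Two hard shrinkage algorithms.

We exclude the trivial cases $K=0$ and $f=0$ and put $S_0=(\|f\|^2/(2w_0))^{1/p}$. For $1<p<2$ we use the following functions from [4]:

$$\varphi_p(x)=\begin{cases}|x|^p,&|x|\le S_0,\\ \frac{p}{2S_0^{2-p}}\bigl(x^2+(\frac2p-1)S_0^2\bigr),&|x|>S_0,\end{cases}\qquad H_p(x)=\begin{cases}\operatorname{sgn}(x)\bigl(\frac{|x|}{p}\bigr)^{\frac1{p-1}},&|x|\le pS_0^{p-1},\\ S_0^{2-p}x/p,&|x|>pS_0^{p-1}.\end{cases}$$

The function $H_p$ is the inverse of $\varphi_p'$. Set

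$$h_k(x)=H_p(x/w_k),\qquad \mathbf H(\xi)=(h_k(\xi_k))_k,\qquad W(\xi)=\operatorname{diag}(h_k'(\xi_k)).$$

At the two break points, $h_k'$ denotes the derivative from the inner side. The hard shrinkage iteration is

$$y^n=f-Ku^n,\quad \xi^n=K^*y^n,\quad v^n=\mathbf H(\xi^n),\quad u^{n+1}=u^n+s_n(v^n-u^n). \tag{2.1}$$

With $g^n=K(v^n-u^n)$, the step size used in [4] is

$$s_n=\min\Bigl\{1,\frac{D_n}{\|g^n\|^2}\Bigr\},\qquad D_n=\sum_kw_k\bigl(\varphi_p(u^n_k)-\varphi_p(v^n_k)\bigr)-\langle\xi^n,u^n-v^n\rangle. \tag{2.2}$$

The first algorithm keeps (2.1) and groups the steps into sweeps.

**ALGORITHM 2.1.**

1. **Initialization.** Set $u^0=0$.
2. **Full steps.** Let $\nu$ be the current index and put
$$t=\max\{3,-\log\|g^\nu\|\},\qquad M=\lceil t/(\log t)^2\rceil,\qquad m=\lceil t/(\log t)^3\rceil .$$
Perform $M$ steps (2.1) with $s_n=1$.
3. **Ritz steps.** Let $P$ be the orthogonal projection onto $S=\operatorname{span}\{g^{\nu+M-m},\dots,g^{\nu+M-1}\}$. Let $\theta_1,\dots,\theta_d\ge0$, $d=\dim S$, be the eigenvalues of $PKW(\xi^\nu)K^*$ on $S$. Perform $d$ steps (2.1) with the step sizes $1/(1+\theta_i)$.
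4. **Safeguard.** While $\|g^n\|>\frac12\|g^\nu\|$, perform steps (2.1) with the step size (2.2). Then return to Step 2.

If $g^n=0$ occurs, the algorithm stops and we set $u^j=v^n$ for all $j>n$.

The second algorithm replaces the convex combination by a projection. It is also defined for $p=1$.

**ALGORITHM 2.2.**

1. **Initialization.** Set $Y_0=\{0\}$ and $n=0$.
2. **Projected shrinkage.** With the orthogonal projection $P_n$ onto $Y_n$, choose a minimizer $v^n$ of
$$\Psi_n(u)=\tfrac12\|P_n(Ku-f)\|^2+\sum_kw_k|u_k|^p .$$
3. **Residual.** Compute $g^n=(I-P_n)(Kv^n-f)$. If $g^n=0$, stop and set $v^j=v^n$ for all $j>n$.
4. **Iteration.** Put $q^n=g^n/\|g^n\|$ and $Y_{n+1}=Y_n+\mathbf Rq^n$, and store $K^*q^n$. Increase $n$ and return to Step 2.

*Remark 2.3.* Each step of either algorithm applies $K$ and $K^*$ once, and $\|K\|$ need not be known. In Algorithm 2.1, the full steps satisfy $K^*g^n=\xi^n-\xi^{n+1}$, so the $\theta_i$ are obtained from inner products of stored vectors. In Algorithm 2.2 we have $P_nKu=\sum_{j<n}\langle K^*q^j,u\rangle q^j$, so Step 2 involves only stored vectors. For $p>1$, that step amounts to $n$ equations for a vector $y^n\in Y_n$, followed by the hard shrinkage $v^n=\mathbf H(K^*y^n)$; see (4.1).

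For $p>1$ let $u^*$ denote the unique minimizer of (1.1). Our main results are as follows.

**THEOREM 2.4.** *Let $1<p<2$. For every $\beta<\gamma$ there is a $C>0$ such that the iterates of Algorithm 2.1 satisfy*
$$\|u^n-u^*\|\le C\,(n!)^{-\beta}.$$

**THEOREM 2.5.** *Let $1<p<2$. For every $\lambda>0$ there is a $C>0$ such that the iterates of Algorithm 2.2 satisfy*
$$\|v^n-u^*\|\le C\lambda^n(n!)^{-\gamma}.$$
*If $p=1$, then Algorithm 2.2 stops with a minimizer of (1.1) at an index $n\le2N^2+4N+1$, where $N=\|K\|^2\|f\|^2/w_0^2$.*

For the lower bound, a *method* is any deterministic procedure of the following form. In round $n\ge1$ it chooses $\eta^n\in\mathcal H$ and receives $K^*\eta^n$. Then it chooses $\zeta^n\in\ell^2$ and receives $K\zeta^n$. Finally it outputs some $\hat u^n\in\ell^2$. The choices may depend in any way on $f$, $p$, $(w_k)$ and all previous answers. Both algorithms above are methods in this sense.

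**THEOREM 2.6.** *Let $1<p<2$, $w_k=1/p$, $\dim\mathcal H=\infty$ and $\|f\|=1$. For every method the following holds.*

1. *There are an operator $K$ with $\|K\|\le1$ and a $c>0$ such that*
$$\|\hat u^n-u^*\|\ge\Bigl(\frac{c}{\log(n+1)}\Bigr)^{2\gamma n}(n!)^{-\gamma}\qquad\text{for all }n\ge1 .$$
2. *For every positive null sequence $(\lambda_n)$ there is an operator $K$ with $\|K\|\le1$ such that $\|\hat u^n-u^*\|\ge\lambda_n^n(n!)^{-\gamma}$ for infinitely many $n$.*

## 3. Convergence analysis for monotone equations.

For $1<p<2$, both algorithms will turn out to solve the equation

$$F(y)=0,\qquad F(y)=y-f+K\mathbf H(K^*y).$$

In this section $\mathbf H$ and $W$ are formed from arbitrary functions $h_k(x)=\int_0^xh_k'(s)\,ds$ with the following properties.

**CONDITION 3.1.** *There are positive constants $\gamma,c_0,\ell_0,\alpha,\rho,C_0$ such that*

1. *$0\le h_k'(x)\le\min\{\ell_0,c_0|x|^{2\gamma}\}$ for all $k$ and $x$;*
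2. *$F$ has a zero $y^*$, and $\xi^*=K^*y^*$ satisfies $|h_k'(x)-h_k'(\xi^*_k)|\le C_0|x-\xi_k^*|^\alpha$ for all $k$ and $|x-\xi^*_k|\le\rho$.*

We write $L=\max\{1,\ell_0\|K\|^2\}$. Constants $C$ may change from line to line, but they never depend on the iteration index or the sweep.

**LEMMA 3.2.** *For $y,y'\in\mathcal H$ and $s\in[0,1]$,*

$$\|y-y'\|^2\le\langle F(y)-F(y'),y-y'\rangle,\qquad \|y-y^*\|\le\|F(y)\|\le(1+L)\|y-y^*\|, \tag{3.1}$$

$$\|\mathbf H(K^*y)-\mathbf H(\xi^*)\|\le\ell_0\|K\|\,\|F(y)\|,\qquad \|F(y-sF(y))\|\le L\|F(y)\|. \tag{3.2}$$

*For $\xi\in\ell^2$, the operator $A=KW(\xi)K^*$ is compact with $0\le A\le L$. Its eigenvalues $\sigma_1\ge\sigma_2\ge\dots$, continued by zeros if necessary, satisfy*

$$\sigma_j\le c_0\|K\|^2\bigl(\|\xi\|^2/j\bigr)^\gamma. \tag{3.3}$$

*Proof.* We have

$$F(y)-F(y')=(I+K\Omega K^*)(y-y'), \tag{3.4}$$

where $\Omega$ is diagonal and $\Omega_k\in[0,\ell_0]$ is the mean of $h_k'$ between $(K^*y)_k$ and $(K^*y')_k$. This gives (3.1) and the first part of (3.2). The second part follows because $\|I-s(I+A')\|\le L$ for every self-adjoint $A'$ with $0\le A'\le L$.

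Fewer than $j$ entries of $\xi$ satisfy $\xi_k^2>\|\xi\|^2/j$. Hence $W(\xi)$ is within $c_0(\|\xi\|^2/j)^\gamma$ of an operator of rank less than $j$. This proves compactness and (3.3). ∎

We first consider

$$y^{n+1}=y^n-s_ng^n,\qquad g^n=F(y^n),\qquad \xi^n=K^*y^n, \tag{3.5}$$

with the step sizes of Algorithm 2.1, and we assume that $g^n\neq0$ for all $n$. The full steps damp the components that belong to small eigenvalues. They may amplify the other components, which the Ritz steps then remove.

**LEMMA 3.3.** *Let $0<\beta<\gamma$. If a sweep starts with $\|g^\nu\|=e^{-t}$ and $t$ is sufficiently large, then at the end $\nu'=\nu+M+d$ of its Ritz steps*
$$\|g^{\nu'}\|\le t^{-\beta(M+m)}\|g^\nu\| .$$

*Proof.* As $t\to\infty$ we have $m=o(M)$, $M\log t=o(t)$ and $\log m=(1+o(1))\log t$. By Lemma 3.2,

$$\|y^n-y^*\|\le\|g^n\|\le\varepsilon:=L^{2M}e^{-t}=e^{-t+o(t)}\qquad(\nu\le n\le\nu'). \tag{3.6}$$

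Let $A=KW(\xi^\nu)K^*$. By Condition 3.1, both $W(\xi^\nu)$ and the operators $\Omega$ in (3.4) for the pairs $(y^{n+1},y^n)$ are within $C\varepsilon^\alpha$ of $W(\xi^*)$. Therefore

$$g^{n+1}=\bigl(I-s_n(I+A)\bigr)g^n+r^n,\qquad\|r^n\|\le C\varepsilon^{1+\alpha}\qquad(\nu\le n<\nu'). \tag{3.7}$$

Write $x\approx x'$ if $\|x-x'\|\le C^M\varepsilon^{1+\alpha}$. The operators in (3.7) have norm at most $L$, so the terms $r^n$ can be dropped up to $\approx$. With $\mu=\nu+M-m$ we obtain, uniformly for $0\le j\le m$,

$$g^{\mu+j}\approx(-A)^jg^\mu\approx(-A)^{M-m+j}g^\nu,\qquad g^{\nu'}\approx(-A)^m\chi(A)g^\mu, \tag{3.8}$$

where

$$\chi(x)=\prod_{i=1}^d\frac{\theta_i-x}{1+\theta_i}=\sum_{j=0}^m\chi_j(-x)^j,\qquad \chi_j\ge0,\quad\sum_j\chi_j=\chi(-1)=1 .$$

Let $B$ be the restriction of $PA$ to $S$, so that $\|B\|\le L$ and $\chi(B)=0$. For $j<m$ we have $g^{\mu+j}\in S$ and, by (3.7),
$$-Bg^{\mu+j}=P(g^{\mu+j+1}-r^{\mu+j}).$$
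Induction gives $(-B)^jg^\mu\approx Pg^{\mu+j}$ for $0\le j\le m$. Consequently

$$\chi(A)g^\mu=\chi(A)g^\mu-\chi(B)g^\mu\approx\sum_{j=0}^m\chi_j(I-P)g^{\mu+j}=\chi_m(I-P)g^{\mu+m}. \tag{3.9}$$

Next let $\pi(x)=\prod_{i=1}^m(\sigma_i-x)=\sum_{j=0}^m\pi_j(-x)^j$. Then $\pi_m=1$ and $\sum_j|\pi_j|\le(1+L)^m$. By (3.8),

$$(I-P)g^{\mu+m}=(I-P)\sum_{j=0}^m\pi_jg^{\mu+j}\approx(I-P)\pi(A)(-A)^{M-m}g^\nu. \tag{3.10}$$

The polynomial $\pi$ vanishes at $\sigma_1,\dots,\sigma_m$. The rest of the spectrum of $A$ lies in $[0,\sigma_{m+1}]$, where $|\pi|\le L^m$. Combining (3.8)–(3.10) yields

$$\|g^{\nu'}\|\le L^{2m}\sigma_{m+1}^{M-m}e^{-t}+C^M\varepsilon^{1+\alpha}.$$

Since $\|\xi^\nu\|$ is bounded by (3.6), estimate (3.3) gives $\sigma_{m+1}\le Cm^{-\gamma}$. So the first term is at most $t^{-(\gamma-o(1))M}e^{-t}$. The second term equals $e^{-\alpha t+o(t)}e^{-t}$. As $M\log t=o(t)$ and $m=o(M)$, the claim follows. ∎

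**THEOREM 3.4.** *Consider (3.5) with Steps 2 and 3 of Algorithm 2.1. Suppose that Step 4 uses step sizes in $[0,1]$ and always ends. Let $\nu_1<\nu_2<\dots$ be the starting indices of the sweeps. Then for $0<\beta<\gamma$ and all sufficiently large $i$,*
$$\max_{\nu_i\le n\le\nu_{i+1}}\|g^n\|\le(\nu_{i+1}!)^{-\beta}.$$

*Proof.* Every sweep at least halves the residual, so $t_i=-\log\|g^{\nu_i}\|\to\infty$. Fix $\beta<\beta_1<\beta_2<\gamma$, let $i$ be large, and let $M_i$ be the value of $M$ in the $i$th sweep. By Lemma 3.3, Step 4 performs no steps, and

$$\nu_{i+1}-\nu_i\le2M_i,\qquad t_{i+1}-t_i\ge\beta_2(\nu_{i+1}-\nu_i)\log t_i .$$

In particular $t_{i+1}-t_i\ge\nu_{i+1}-\nu_i$. Hence $\nu_i\le t_i+C$ and $\nu_{i+1}\le2t_i$. It follows that

$$\beta_1\log\frac{\nu_{i+1}!}{\nu_i!}\le\beta_1(\nu_{i+1}-\nu_i)\log(2t_i)\le t_{i+1}-t_i .$$

Summation gives $\beta_1\log\nu_i!\le t_i+C$. The middle expression above is also $o(t_i)$, so $\beta_1\log\nu_{i+1}!\le t_i+o(t_i)$. By (3.6), the maximum in question is at most $e^{-t_i+o(t_i)}$. Since $\beta<\beta_1$, this proves the assertion. ∎

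The second iteration is analyzed by comparing two expressions for a determinant. For a nonnegative null sequence $\omega$, let $\omega_{(1)}\ge\omega_{(2)}\ge\dots$ denote its nonincreasing rearrangement.

**LEMMA 3.5.** *For $x^1,\dots,x^n,z^1,\dots,z^n\in\ell^2$ and a nonnegative null sequence $\omega$,*
$$\Bigl|\det\Bigl(\sum_kx^i_k\,\omega_k\,z^j_k\Bigr)_{i,j}\Bigr|\le\prod_{j=1}^n\omega_{(j)}\|x^j\|\,\|z^j\| .$$

*Proof.* By truncation we may assume that all vectors are finitely supported. The Cauchy–Binet formula expresses the determinant as $\sum_{|J|=n}X_JZ_J\prod_{k\in J}\omega_k$. Here $X_J$ and $Z_J$ are the minors of the two families for the index set $J$. Again by Cauchy–Binet, $\sum_JX_J^2$ is the Gram determinant of the $x^j$, which is at most $\prod_j\|x^j\|^2$ by Hadamard's inequality. The same holds for the $z^j$. Now apply the Cauchy–Schwarz inequality. ∎

**THEOREM 3.6.** *Let $y^n\in Y_n=\operatorname{span}\{g^0,\dots,g^{n-1}\}$ be such that $g^n=F(y^n)$ is orthogonal to $Y_n$, for all $n\ge0$. Then*
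$$\|g^n\|\le\|f\|\,\Lambda^n(n!)^{-\gamma},\qquad \Lambda=c_0\|K\|^2\bigl((2+L)\|K\|\,\|f\|\bigr)^{2\gamma}.$$
*Moreover, $\|g^n\|=\mathcal O(\lambda^n(n!)^{-\gamma})$ for every $\lambda>0$.*

*Proof.* We have $y^0=0$ and $g^0=-f$, so $\|y^*\|\le\|f\|$ by (3.1). If $g^n=0$, then $y^n=y^*\in Y_n$, and (3.1) shows that all later residuals vanish too. As long as $g^n\ne0$, the vectors $q^n=g^n/\|g^n\|$ are orthonormal. Put $\xi^n=K^*y^n$ and $v^n=\mathbf H(\xi^n)$.

We first find a common majorant of the $\xi^n$. By (3.1) and $g^n\perp y^n$,

$$\|y^n-y^*\|^2\le-\langle g^n,y^*\rangle\le(1+L)\|y^n-y^*\|\,|\langle q^n,y^*\rangle| .$$

Bessel's inequality gives $\sum_n\|y^n-y^*\|^2\le(1+L)^2\|f\|^2$. Hence the sequence $b_k=\sup_n|\xi_k^n|$ satisfies

$$\|b\|\le\|\xi^*\|+\Bigl(\sum_n\|\xi^n-\xi^*\|^2\Bigr)^{1/2}\le(2+L)\|K\|\,\|f\|. \tag{3.11}$$

Next, $y^{j+1}-y^j\in Y_{j+1}$ is orthogonal to $g^{j+1}$. So (3.1) gives $\|y^{j+1}-y^j\|\le\|g^j\|$. With $\omega_k=c_0b_k^{2\gamma}$, Condition 3.1 allows us to write

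$$v^{j+1}_k-v^j_k=\omega_kz^j_k,\qquad \|z^j\|\le\|\xi^{j+1}-\xi^j\|\le\|K\|\,\|g^j\| .$$

Now let $g^n\ne0$ and consider the matrix with entries
$$\langle q^{i+1},K(v^{j+1}-v^j)\rangle=\sum_k(K^*q^{i+1})_k\,\omega_k\,z^j_k,\qquad 0\le i,j<n .$$
Since
$$K(v^{j+1}-v^j)=g^{j+1}-g^j-(y^{j+1}-y^j)\in g^{j+1}+Y_{j+1},$$
this matrix is triangular with diagonal entries $\|g^1\|,\dots,\|g^n\|$. Lemma 3.5 yields

$$\prod_{j=1}^n\|g^j\|\le\|K\|^{2n}\prod_{j=1}^n\omega_{(j)}\prod_{j=0}^{n-1}\|g^j\| .$$

After cancellation,

$$\|g^n\|\le\|f\|\,(n!)^{-\gamma}\prod_{j=1}^nc_0\|K\|^2\bigl(jb_{(j)}^2\bigr)^\gamma .$$

We have $jb_{(j)}^2\le\|b\|^2$, which gives the first claim by (3.11). Since $b_{(j)}$ is nonincreasing and square summable, $jb_{(j)}^2\to0$. This gives the second claim. ∎

## 4. Convergence rates for iterated hard shrinkage.

We return to the functions $h_k$ of §2 and begin with the optimality conditions.

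**PROPOSITION 4.1.** *Let $1\le p<2$ and let $P$ be an orthogonal projection in $\mathcal H$. The functional $\frac12\|P(Ku-f)\|^2+\sum_kw_k|u_k|^p$ has a minimizer. For every minimizer $v$ and $y=P(f-Kv)$,*
$$\|v\|\le S_0,\qquad\|y\|\le\|f\|,\qquad(K^*y)_k\in w_k\,\partial|\cdot|^p(v_k)\quad\text{for all }k.$$
*If $p>1$, then $v$ is unique, $\|v\|<S_0$, and $v=\mathbf H(K^*y)$.*

*Proof.* The functional is weakly lower semicontinuous. It is coercive because $\|u\|^p\le\sum_k|u_k|^p$, and it is strictly convex if $p>1$. Comparison with $u=0$ gives
$$\tfrac12\|y\|^2+w_0\|v\|^p\le\tfrac12\|f\|^2,$$
with strict inequality if $p>1$ and $v\ne0$. Varying a single coordinate gives the inclusion. For $p>1$ it reads $(K^*y)_k=w_k\varphi_p'(v_k)$, because $|v_k|<S_0$. ∎

**LEMMA 4.2.** *For $1<p<2$, Condition 3.1 holds with $\gamma$ from (1.2), $y^*=f-Ku^*$, $\alpha=\min\{1,2\gamma\}$, and*
$$c_0=\frac{(pw_0)^{-1/(p-1)}}{p-1},\qquad \ell_0=\frac{S_0^{2-p}}{p(p-1)w_0}.$$
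*Moreover, $u^*=\mathbf H(\xi^*)$.*

*Proof.* For $|x|\le pw_kS_0^{p-1}$ we have
$$h_k'(x)=\frac{(pw_k)^{-1/(p-1)}}{p-1}\,|x|^{2\gamma}.$$
At the break points this equals $S_0^{2-p}/(p(p-1)w_k)$. Beyond them $h_k'$ is constant and smaller by the factor $p-1$. This proves the first part of the condition.

Proposition 4.1 with $P=I$ gives $u^*=\mathbf H(\xi^*)$, and hence $F(y^*)=0$. Since $|\xi^*_k|=pw_k|u_k^*|^{p-1}$, the distance of $\xi_k^*$ from the break points is at least
$$\rho=pw_0\bigl(S_0^{p-1}-\|u^*\|^{p-1}\bigr)>0 .$$
The second part follows because $|x|^{2\gamma}$ is $\alpha$-Hölder continuous on bounded sets. ∎

**LEMMA 4.3.** *For $1<p<2$, the step sizes (2.2) lie in $[1/(2L),1]$, and Step 4 of Algorithm 2.1 always ends.*

*Proof.* Let $\Phi(u)=\sum_kw_k\varphi_p(u_k)$ and $\tilde\Psi(u)=\frac12\|Ku-f\|^2+\Phi(u)$. We have $\xi^n_k=w_k\varphi_p'(v^n_k)$, so $\Phi(v^n)\le\langle\xi^n,v^n\rangle<\infty$ by convexity.

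The inverse $h_k$ of $w_k\varphi_p'$ is $\ell_0$-Lipschitz. Hence $w_k\varphi_p$ is strongly convex with modulus $1/\ell_0$, and
$$D_n\ge\frac{\|u^n-v^n\|^2}{2\ell_0}\ge\frac{\|g^n\|^2}{2L}.$$
This gives the range of (2.2). All steps are therefore convex combinations, and $\Phi(u^n)<\infty$ for all $n$. For a step with (2.2), convexity of $\Phi$ yields, as in [4],
$$\tilde\Psi(u^{n+1})-\tilde\Psi(u^n)\le-s_nD_n+\tfrac12s_n^2\|g^n\|^2\le-\tfrac12s_nD_n\le-\frac{\|g^n\|^2}{8L^2}.$$
Since $\tilde\Psi\ge0$, only finitely many consecutive steps of this kind can have $\|g^n\|>\frac12\|g^\nu\|$. ∎

*Proof of Theorem 2.4.* We may assume $\beta>0$. For the iteration (2.1) we have $g^n=K(v^n-u^n)=F(y^n)$ and $y^{n+1}=y^n-s_ng^n$. If $g^n=0$, then $v^n=u^*$ by (3.2), and there is nothing to prove. Otherwise Theorem 3.4 applies, by Lemmas 4.2 and 4.3.

Let $\nu_i<n\le\nu_{i+1}$. Each sweep begins with a full step, so $u^n$ is a convex combination of $v^{\nu_i},\dots,v^{n-1}$. For large $i$, (3.2) gives
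$$\|u^n-u^*\|\le\ell_0\|K\|\max_{\nu_i\le j<n}\|g^j\|\le\ell_0\|K\|\,(n!)^{-\beta}.$$
The finitely many remaining indices are absorbed into $C$. ∎

*Proof of Theorem 2.5.* We have $\Psi_n\le\Psi$ and $\Psi(v^n)=\Psi_n(v^n)+\frac12\|g^n\|^2$. So $v^n$ minimizes $\Psi$ if $g^n=0$. Put $y^n=P_n(f-Kv^n)\in Y_n$. Then $g^n=y^n-f+Kv^n$ is orthogonal to $Y_n$.

For $1<p<2$, Proposition 4.1 gives

$$v^n=\mathbf H(K^*y^n),\qquad g^n=F(y^n),\qquad P_nF(y^n)=0. \tag{4.1}$$

The rate follows from Lemma 4.2, Theorem 3.6 and (3.2).

Now let $p=1$. Fix a minimizer $u^*$ and put $y^*=f-Ku^*$. Then $g^n=y^n-y^*+K(v^n-u^*)$. The inclusions in Proposition 4.1 imply $\langle K^*(y^n-y^*),v^n-u^*\rangle\ge0$. Therefore

$$\|y^n-y^*\|^2\le\langle g^n,y^n-y^*\rangle=-\langle g^n,y^*\rangle .$$

Since $g^0=-f$, we have $f\in Y_n$ for $n\ge1$. Thus $g^n=(I-P_n)Kv^n$ and $\|g^n\|\le R:=\|K\|S_0$. Put $\rho_n=\operatorname{dist}(y^*,Y_n)^2$. For $n\ge1$ with $g^n\ne0$ we obtain

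$$\rho_n-\rho_{n+1}=\langle q^n,y^*\rangle^2\ge\frac{\|y^n-y^*\|^4}{R^2}\ge\frac{\rho_n^2}{R^2}. \tag{4.2}$$

Let $\varepsilon=w_0/(2\|K\|)$, so that $R/\varepsilon=N$, and let $n_0=\lceil N^2\rceil$. We may assume that $g^n\neq0$ for $n\le n_0$. Then (4.2) gives $\rho_1\le R^2$, and $1/\rho_{n+1}\ge1/\rho_n+1/R^2$ as long as $\rho_{n+1}>0$. Hence $\rho_{n_0}\le R^2/n_0\le\varepsilon^2$.

We count the indices $n\ge n_0$ with $g^n\ne0$. By (4.2), at most $\rho_{n_0}R^2/\varepsilon^4\le N^2$ of them satisfy $\|y^n-y^*\|\ge\varepsilon$.

For each of the others, $v^n_k\ne0$ implies $|(K^*y^n)_k|=w_k$, and thus $|(K^*y^*)_k|>w_0/2$. The last inequality holds for at most $4N$ values of $k$, so all these $v^n$ lie in one space of dimension at most $4N$. They are linearly independent, because $Kv^j\in Y_n$ for $j<n$ while $Kv^n\notin Y_n$. So there are at most $4N$ such indices.

Altogether $g^n\ne0$ for at most $n_0+N^2+4N\le2N^2+4N+1$ indices. ∎

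*Remark 4.4.* A change of the step sizes is necessary for Theorem 2.4. Let $\|f\|=1$ and $Ku=\kappa u_1f$ with $0<2\ell_0\kappa^2\le1$. The estimate for $D_n$ in Lemma 4.3 shows that (2.2) always gives $s_n=1$. Thus $u_1^{n+1}=h_1(\kappa-\kappa^2u^n_1)$. This map is a strictly decreasing contraction. Its fixed point is nonzero, and its derivative there does not vanish. So the iterates, started at $0$, never reach $u^*$, and the quotient of consecutive errors has a positive limit.

*Remark 4.5.* The computed residuals provide stopping criteria. For $1<p<2$, both algorithms satisfy $\|v^n-u^*\|\le\ell_0\|K\|\,\|g^n\|$. Algorithm 2.2 also satisfies $\Psi(v^n)-\min\Psi\le\frac12\|g^n\|^2$, including for $p=1$.

## 5. Optimality of the rate.

We construct the operator while the method is running. It consists of a rank-one part and a small chain. The rank-one part makes the coefficients of the solution decay slowly, and the chain reveals one link per round.

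**PROPOSITION 5.1.** *Under the assumptions of Theorem 2.6, let $b\in\ell^2$ be positive and nonincreasing. For every method there is an operator $K$ with $\|K\|\le1$ such that*
$$\|\hat u^n-u^*\|\ge\bigl(c\,b_{3n+3}^{2\gamma}\bigr)^{n+1}\qquad\text{for all }n\ge1,$$
*where $c>0$ depends only on $p$ and $\|b\|$.*

*Proof.* By scaling we may assume $\|b\|\le\frac13$. The sequence $a_k=\max\{b_k,\frac1{4k}\}$ is nonincreasing with $\|a\|\le\frac12$. Put $\kappa=1+2\gamma$ and $\tau=1/(400\kappa)$. We will choose orthonormal systems $e^0=f,e^1,\dots$ in $\mathcal H$ and $z^1,z^2,\dots$ in $\ell^2$, and define

$$K_mx=\langle a,x\rangle e^0+\tau\sum_{j=1}^m\langle z^j,x\rangle(e^{j-1}+e^j),\qquad Kx=\lim_{m\to\infty}K_mx .$$

These operators have norm at most $\frac12+2\tau\le0.505$.

Let $\bar u^m$ minimize (1.1) with $K_m$ in place of $K$, and put $\bar y^m=f-K_m\bar u^m$ and $\bar\xi^m=K_m^*\bar y^m$. By Proposition 4.1, $\|\bar y^m\|\le1$ and $\bar u_k^m=h(\bar\xi^m_k)$, where $h(x)=\operatorname{sgn}(x)|x|^\kappa$. Therefore $\|\bar u^m\|\le\|\bar\xi^m\|\le0.505$, and

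$$\tfrac23\le\langle\bar y^m,e^0\rangle\le1. \tag{5.1}$$

*Step 1: the construction.* Put $\hat u^0=0$. In round $n$, after the method has chosen $\eta^n$, select a unit vector $e^n$ orthogonal to $e^0,\dots,e^{n-1}$ and $\eta^1,\dots,\eta^n$. Also select a unit vector $z^n$ supported in $\{1,\dots,3n\}$ and orthogonal to the $2n$ vectors
$$z^1,\dots,z^{n-1},\qquad\zeta^1,\dots,\zeta^{n-1},\qquad\bar u^{n-1},\qquad\hat u^{n-1}.$$
Answer the two queries of this round with $K_n^*\eta^n$ and $K_n\zeta^n$. Since $e^j\perp\eta^n$ for $j\ge n$ and $z^j\perp\zeta^n$ for $j>n$, these answers equal $K^*\eta^n$ and $K\zeta^n$. So the method, run on $K$, produces exactly these $\hat u^n$, and

$$\|\hat u^n-u^*\|\ge|\langle z^{n+1},u^*\rangle|. \tag{5.2}$$

*Step 2: consecutive minimizers.* Let $\delta_m=|\langle\bar y^m,e^m\rangle|$. For $m\ge1$ put $d=\bar u^m-\bar u^{m-1}$ and $\Delta=\bar\xi^m-\bar\xi^{m-1}$. Since $z^m\perp\bar u^{m-1}$, we have $\delta_m=\tau|\langle z^m,d\rangle|$ and $\bar y^m-\bar y^{m-1}=-K_md$. Since $\bar y^{m-1}\perp e^m$, we have $K_m^*\bar y^{m-1}=\bar\xi^{m-1}\pm\tau\delta_{m-1}z^m$. Hence

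$$\Delta+K_m^*K_md=\pm\tau\delta_{m-1}z^m. \tag{5.3}$$

Furthermore $d_k=\Omega_k\Delta_k$, where $\Omega_k\in[0,\kappa]$ is a mean value of $h'$ on a subinterval of $[-1,1]$. The inner product of (5.3) with $d$ gives

$$\langle\Delta,d\rangle+\|K_md\|^2=\delta_{m-1}\delta_m. \tag{5.4}$$

It follows that $\|d\|^2\le\kappa\langle\Delta,d\rangle\le\kappa\tau\delta_{m-1}\|d\|$. Thus

$$\|\bar u^m-\bar u^{m-1}\|\le\frac{\delta_{m-1}}{400},\qquad\delta_m\le\frac{\delta_{m-1}}2,\qquad\delta_m\le2^{-m}. \tag{5.5}$$

*Step 3: a lower bound for the coefficients.* For $1\le j\le m$, the relation $\bar y^{j-1}\perp e^j$ and (5.5) give
$$|\langle\bar y^m,e^j\rangle|\le\sum_{i=j}^m\|\bar u^i-\bar u^{i-1}\|\le2^{-j}.$$
The bound $2^{-j}$ also holds for $j=0$. Now
$$\bar\xi^m_k=\langle\bar y^m,e^0\rangle a_k+\tau\sum_{j=1}^m\langle\bar y^m,e^{j-1}+e^j\rangle z^j_k ,$$
and only indices $j\ge j_0=\lceil k/3\rceil$ contribute to the sum. So the modulus of the second term is at most
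$$6\tau2^{-j_0}\le3\tau/j_0\le36\tau a_k\le a_k/6 .$$
Together with (5.1), this shows $\bar\xi^m_k\ge a_k/2$ for all $k$ and $m$.

*Step 4: a lower bound for $\delta_m$.* By Step 3, on the support of $z^m$ we have $\Omega_k\ge\omega_m:=(a_{3m}/2)^{2\gamma}$, and $\omega_m\le1$. Take the inner product of (5.3) with $z^m$ and use (5.4). This gives
$$\tau\delta_{m-1}\le\omega_m^{-1/2}\langle\Delta,d\rangle^{1/2}+\|K_md\|\le\bigl(2\delta_{m-1}\delta_m/\omega_m\bigr)^{1/2}.$$
So $\delta_m\ge\frac12\tau^2\omega_m\delta_{m-1}$. Since $\delta_0\ge\frac23$ and $\omega_m$ is nonincreasing,

$$\delta_m\ge\tfrac23\bigl(\tfrac12\tau^2\omega_m\bigr)^m. \tag{5.6}$$

*Step 5: the limit.* By (5.5), the $\bar u^m$ converge to some $\bar u$ with $\|\bar u-\bar u^m\|\le\delta_m/200$. The $K_m$ are uniformly bounded and converge strongly to $K$. Passing to the limit in the minimizing property of $\bar u^m$, with Fatou's lemma for the penalty, shows $\bar u=u^*$. Hence
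$$|\langle z^m,u^*\rangle|\ge\frac{\delta_m}{\tau}-\frac{\delta_m}{200}\ge\delta_m .$$
The claim follows from (5.2) and (5.6) with $m=n+1$. ∎

*Proof of Theorem 2.6.* We use $(n!)^{-\gamma}\le(e/n)^{\gamma n}$. The first part follows from Proposition 5.1 with $b_k=k^{-1/2}/\log(k+1)$.

For the second part choose $n_1<n_2<\dots$ with $\lambda_{n_i}\le4^{-\gamma i}$, and define
$$b_k^2=\sum_{i:\;k\le3n_i+3}\frac{2^{-i}}{3n_i+3}.$$
Then $b$ is positive and nonincreasing with $\|b\|=1$. For $n=n_i$ we have $i\le n$ and $b_{3n+3}^2\ge2^{-i}/(6n)$. Proposition 5.1 gives
$$\|\hat u^n-u^*\|\ge\bigl(c\,2^{-\gamma i}(6n)^{-\gamma}\bigr)^{n+1}\ge\bigl(c'2^{-\gamma i}\bigr)^n(n!)^{-\gamma}$$
with $c'>0$ independent of $i$. For large $i$ we have $c'2^{-\gamma i}\ge\lambda_{n_i}$. ∎

## 6. Conclusion.

For $1<p<2$, the linear rate of iterated hard shrinkage is caused by its step size rule. With the step sizes of Algorithm 2.1, the same iteration reaches an accuracy $\varepsilon$ after at most
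$$\Bigl(\frac{2(p-1)}{2-p}+o(1)\Bigr)\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}$$
steps as $\varepsilon\to0$. By Theorem 2.6, no deterministic method with one application of $K$ and $K^*$ per step has a smaller leading constant for all problems (1.1). The exponent $\gamma$ tends to infinity as $p\to1$, in line with the finite termination of Algorithm 2.2 at $p=1$. It vanishes at $p=2$, where we claim no improvement.

All results assume exact arithmetic, and Algorithm 2.2 assumes exact solutions of its auxiliary problems. Theorem 2.4 is asymptotic in nature, whereas Theorem 3.6 has explicit constants. We have not studied the effect of rounding errors. It also remains open whether step sizes alone can reach the sharper rate of Theorem 2.5.
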